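# How much can online estimation bounds improve on offline bounds?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust output-feedback model predictive control (MPC) can use bounds on the estimation error that are validated online. We determine how far such bounds can fall below the best offline bound when the disturbances are random. We consider linear time-invariant systems with an unknown initial state, $n$ states, $p$ outputs, and independent, rotation-invariant disturbances in the Euclidean unit ball of $\mathbb R^q$. For fixed dimensions with $q-p\ge2$, reaching a small fraction $s$ of the offline bound with a given probability requires at least $s^{-(q-p)/2+o(1)}$ samples. For large $q$, with $p\le\alpha q$, $\alpha<1$, and $n=O(q)$, each fraction $s<\sqrt{1-\alpha}$ requires at least $e^{qI(\alpha,s)-o(q)}$ samples, with an explicit rate $I>0$. Both bounds are uniform in the system matrices. For disturbances on the sphere, repeated measurements of a constant attain both exponents. Under additional assumptions, we derive consequences for long-run operation, for the constraint back-off of safe controllers, and for nonlinear systems with small disturbances near a steady state.

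## I. Introduction

A controller that guarantees constraint satisfaction from noisy measurements needs a bound on the estimation error. Köhler, Müller, and Allgöwer [1] compute such bounds online, using detectability, set-membership estimation, or moving horizon estimation (MHE), and incorporate them in a homothetic tube MPC. In their example, the disturbances are drawn at random from a sphere in $\mathbb R^{15}$. The set-membership and MHE bounds improve on an a priori bound, but typically remain at least ten times larger than the true error. The authors suggest that the dimension of the disturbance contributes to this gap.

An online bound can improve on an a priori bound for two reasons. It may remove slack from the offline analysis, or it may exploit the disturbances that actually occurred. Only the second improvement is out of reach of a better offline design. In this paper, we ask how large it can be.

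*Related work.* Offline error bounds are used in tube MPC [2], while [1], [3] use online information. The smallest valid online bound is determined by the non-falsified set [4]. For linear systems, its worst case is attained at zero disturbance, a standard fact in optimal estimation (cf. [5]). Dual descriptions of this set are studied in [6], and its dependence on the initial set in [7]. These results are deterministic. In [8], smaller bounds are obtained by accepting a probability of violation. We keep worst-case validity and use probability only to measure the size of the bound.

The closest results concern parameter estimation, where the non-falsified set shrinks under suitable random noise [9], [10]. In particular, Xu and Li [11] prove the upper bound $\tilde O(t^{-2/(n+1)})$ on its diameter for linear system identification with state measurements and uniform noise on a ball. In state estimation, the unknowns include the entire disturbance sequence, and the dynamics couple the noise constraints across time. We are not aware of an earlier lower bound on the ratio of online to offline bounds with exponents that are sharp uniformly over the dynamics.

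*Contribution.* We show that, at the level of exponents, no linear time-invariant system in the stated classes benefits more from online validation than a constant observed in noise. Theorem 1 gives the lower bound, which applies to every valid estimator regardless of its computational cost. Theorem 2 gives the matching example. The relevant dimension is $q-p$. In high dimension, subexponentially many samples can reduce the bound at best to the fraction $\sqrt{1-p/q}$.

The proof constructs two admissible explanations of the same data. We first do this on short blocks (Section III) and then average over shifts of the blocks (Section IV), in the spirit of the shifting technique of [12]. Time invariance is essential (Remark 1).

*Notation.* The integers in $[a,b]$ are denoted by $\mathbb I_{[a,b]}$, the Euclidean norm by $\|\cdot\|$, the first unit vector by $e_1$, and the pseudoinverse by $\dagger$. For a scalar sequence $\rho$ and a vector sequence $w$, we write $\rho w=(\rho_kw_k)_k$. Within proofs, the constant $K$ may change from line to line. It never depends on the system matrices.

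## II. Preliminaries

### A. Problem setup

We consider
$$x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad y_t=Cx_t+Du_t+Fw_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^p$, $w_t\in\mathbb R^q$, and $d:=q-p>0$. The input is a deterministic function of past outputs. The estimator knows that $\|w_t\|\le1$ and $x_0\in\mathbb X_0$. The set $\mathbb X_0$ is either $\mathbb R^n$, or compact, convex, and symmetric about some $\hat x_0$.

**Assumption 1** (Random disturbances). The $w_t$ are independent, and each has a rotation-invariant distribution supported in the closed unit ball.

This includes the uniform distributions on the sphere and on the ball.

### B. Online and offline bounds

The non-falsified set $\mathbb E_t$ consists of the states at time $t$ of all admissible trajectories consistent with $(u_k,y_k)_{k<t}$. Fix a direction $a\in\mathbb R^n$, such as the normal of a state constraint. The smallest valid online bound on $|a^\top(x_t-\hat x_t)|$, over all estimates $\hat x_t$, is
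$$r_t:=\tfrac12\sup_{x,x'\in\mathbb E_t}a^\top(x-x').$$
In particular, a valid quadratic bound $\|x_t-\hat x_t\|_P^2\le\bar e_t$ with $P\succ0$ satisfies $\bar e_t\,a^\top P^{-1}a\ge r_t^2$.

**Definition 1** (Null trajectory). A pair of sequences $(\xi,v)$ is a null trajectory if $\xi_{k+1}=A\xi_k+Ev_k$ and $C\xi_k+Fv_k=0$.

Two trajectories with the same input have the same output exactly when they differ by a null trajectory. Define
$$R_t:=\sup\{a^\top\xi_t \mid (\xi,v)\text{ null},\ \xi_0\in\mathbb X_0-\hat x_0,\ \|v_k\|\le1\}. \tag{2}$$
Half the difference of two consistent trajectories is feasible in (2), so $r_t\le R_t$. Equality holds for $x_0=\hat x_0$ and $w=0$. Thus, $R_t$ is the smallest offline bound achievable by any estimator.

We assume throughout that $0<R_t<\infty$. The supremum is then attained. This is clear for compact $\mathbb X_0$. For $\mathbb X_0=\mathbb R^n$, finiteness forces $a^\top\xi_t$ to be a linear function of $v$ alone, and $v$ ranges over a compact set.

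### C. Rate function

For $\alpha\in(0,1)$ and $s\in(0,\sqrt{1-\alpha})$, let $\beta$ be the positive root of
$$(1+\alpha)\beta^2-\alpha s\beta-(1-\alpha)=0. \tag{3}$$
Evaluating the polynomial at $s$ and $1$ shows that $s<\beta<1$. Define
$$I(\alpha,s):=\frac\alpha2\log\frac{\alpha}{1-\beta^2}+\frac{1-\alpha}2\log\frac{1-\alpha}{s(2\beta-s)}. \tag{4}$$
Jensen's inequality gives $2I\ge-\log(1-(\beta-s)^2)>0$.

## III. Alternative disturbances on a block

In this section, we modify the disturbance on a block of $\ell$ samples without changing any measurement. The aim is to move it into the interior of the ball. Throughout the section, the $w_k$ are independent and uniform on the unit sphere.

### A. Available directions

Let $\mathcal N_\ell\subseteq(\mathbb R^q)^\ell$ be the space of sequences $z$ that belong to a null trajectory $(\zeta,z)$ with $\zeta_0=\zeta_\ell=0$. Such trajectories can be shifted in time and extended by zero. Let $\tau_k$ be the trace of the $k$th diagonal block of the orthogonal projection onto $\mathcal N_\ell$, and set
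$$\delta_k:=\max\{d-\tau_k,0\},\qquad k\in\mathbb I_{[0,\ell-1]}.$$
The following proposition shows that about $d$ directions are available at most times.

**Proposition 1.** For every $\ell\ge1$, it holds that $\sum_k\delta_k\le n$.

*Proof.* Write $N_\ell=\dim\mathcal N_\ell=\sum_k\tau_k$. Within $\mathcal N_{j\ell}$, require the state to vanish at all multiples of $\ell$. This imposes at most $jn$ conditions and leaves $j$ copies of $\mathcal N_\ell$. Hence, $N_{j\ell}\le j(N_\ell+n)$.

Counting equations gives $N_{j\ell}\ge dj\ell-n$. Moreover, $\mathcal N_{j\ell}$ contains $j\ell-\ell+1$ shifts of $\mathcal N_\ell$. Projections onto nested subspaces are ordered, so the projection onto $\mathcal N_{j\ell}$ has that many diagonal blocks with trace at least $\tau_k$. Thus, $N_{j\ell}\ge(j\ell-\ell+1)\tau_k$.

Letting $j\to\infty$ yields $\max\{d,\tau_k\}\le(N_\ell+n)/\ell$. Summing over $k$ proves the claim. ∎

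For weights $\lambda_k\ge0$, define
$$Q_\lambda(\omega):=\sup_{z\in\mathcal N_\ell}\sum_k\lambda_k(2\omega_k^\top z_k-\|z_k\|^2).$$
This is a positive semidefinite quadratic form in $\omega$, bounded by $\sum_k\lambda_k\|\omega_k\|^2$. It is positively homogeneous and subadditive in $\lambda$. Optimizing the scale of $z$ shows that, for $c\ge0$, $Q_\lambda(\omega)\le c$ if and only if
$$\Big(\sum_k\lambda_k\omega_k^\top z_k\Big)^2\le c\sum_k\lambda_k\|z_k\|^2\quad\text{for all }z\in\mathcal N_\ell. \tag{5}$$

**Proposition 2.** Let $\lambda_k,\gamma_k>0$, with $\lambda_k/\gamma_k$ a nondecreasing function of $\lambda_k$. Let $\Phi\ge0$ be a quadratic polynomial with quadratic part $\sum_k\gamma_k\|\omega_k\|^2+Q_\lambda(\omega)$. Then
$$\mathsf E\int_{\mathbb R_{>0}^\ell}e^{-q\Phi(\rho w)/2}\prod_k\rho_k^{q-1}\,d\rho\le2^\ell\prod_k(e\gamma_k)^{-q/2}\Big(1+\frac{\lambda_k}{\gamma_k}\Big)^{-\tau_k/2}. \tag{6}$$

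*Proof.* **Part I:** Let $\Delta$ be the determinant of the quadratic part. By Stirling's formula, the unit sphere has area at least $\frac12(2\pi e/q)^{q/2}$. Polar coordinates and the Gaussian integral therefore bound the left side of (6) by $2^\ell e^{-q\ell/2}\Delta^{-1/2}$. If $\mathcal N_\ell=\{0\}$, this proves the claim.

Otherwise, take a matrix whose columns are an orthonormal basis of $\mathcal N_\ell$, with row blocks $Z_k$. Set
$$G_k=Z_k^\top Z_k,\quad S=\sum_k\lambda_kG_k,\quad \tilde G_k=\lambda_kS^{-1/2}G_kS^{-1/2},\quad c_k=1+\lambda_k/\gamma_k.$$
Both $G_k$ and $\tilde G_k$ sum to the identity, and $\operatorname{tr}G_k=\tau_k$. Since $Q_\lambda(\omega)=\|S^{-1/2}\sum_k\lambda_kZ_k^\top\omega_k\|^2$, the matrix determinant lemma gives
$$\Delta=\det\Big(\sum_kc_k\tilde G_k\Big)\prod_k\gamma_k^q.$$
Concavity of the logarithm, applied in an eigenbasis of the sum, yields
$$\log\det\sum_kc_k\tilde G_k\ge\sum_k\operatorname{tr}(\tilde G_k)\log c_k.$$

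**Part II:** For $c>0$, let $U=\{k\mid\lambda_k>c\}$, and set
$$S_U=\sum_{k\in U}\lambda_kG_k,\qquad G'=\sum_{k\notin U}G_k,\qquad Y=S_U+cG'.$$
Then $Y\succeq S$, and all eigenvalues of $Y$ are at least $c$. Hence,
$$\sum_{k\in U}\operatorname{tr}\tilde G_k\ge\operatorname{tr}(S_UY^{-1})=N_\ell-c\operatorname{tr}(G'Y^{-1})\ge\sum_{k\in U}\tau_k.$$
By the monotonicity assumption, $(\log c_k)_k$ is a nonnegative combination of indicators of such sets $U$. Thus, $\Delta\ge\prod_k\gamma_k^qc_k^{\tau_k}$, which proves (6). ∎

### B. Block problem

Given $b\in(0,1]$, $L\ge0$, and a positive integer $\ell_0<\ell/2$, define the margins
$$m_k:=b-L\delta_k/q-8\cdot\mathbf 1\{k<\ell_0\text{ or }k\ge\ell-\ell_0\}. \tag{7}$$
For a *level* $\sigma\in(0,1)$ and deterministic vectors $\|v_k\|\le\sigma$, we seek $z\in\mathcal N_\ell$ such that, for both signs,
$$\|w_k+z_k\pm v_k\|^2\le1-\sigma m_k,\qquad k\in\mathbb I_{[0,\ell-1]}. \tag{8}$$
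Negative margins permit a violation of the disturbance bound near the ends of the block and at times with few available directions. Averaging will later remove these violations.

**Proposition 3.** If (8) is infeasible, then there exist $\lambda\in\mathbb R_{\ge0}^\ell\setminus\{0\}$ and $\theta\in[-1,1]^\ell$ with
$$X(\lambda,\theta,w):=\sum_k\lambda_k(2\theta_kv_k^\top w_k+\sigma^2+\sigma m_k)-Q_\lambda(w+\theta v)>0. \tag{9}$$
The sum of the $\lambda_k$ can be normalized to any positive number.

*Proof.* The maximum of the $2\ell$ convex constraint functions in (8) is coercive and has a positive minimum on $\mathcal N_\ell$. By the optimality conditions, some convex combination, with weights $\lambda_k^\pm$, has the same minimum. Set $\lambda_k=\lambda_k^++\lambda_k^-$ and $\lambda_k\theta_k=\lambda_k^+-\lambda_k^-$. The combination equals
$$\sum_k\lambda_k\big(\|w_k+\theta_kv_k+z_k\|^2+(1-\theta_k^2)\|v_k\|^2-1+\sigma m_k\big).$$
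Minimizing over $z$ and using $\|w_k\|=1$ and $\|v_k\|\le\sigma$ gives (9), which is homogeneous in $\lambda$. ∎

### C. Small levels

**Proposition 4.** Let $d\ge2$, $n\le\nu d$, $\varepsilon_0\in(0,1/4]$, and $\ell_0\ge\nu(1+2\nu)/\varepsilon_0$. Then (8) is infeasible with probability at most
$$K_1^q\,\sigma^{(1-2\varepsilon_0)d/2},$$
where $K_1$ depends only on $\ell$ and $\varepsilon_0$.

*Proof.* **Part I:** Normalize (9) by $\sum_k\lambda_k=1/\sigma$. The coefficient of $\lambda_k$ in the sum in (9) is at most $4\sigma$. In the two end zones of (7), it is at most $-4\sigma$. These zones therefore carry less than half of the weight, so some $j\in\mathbb I_{[\ell_0,\ell-\ell_0-1]}$ has $\lambda_j\ge1/(2\ell\sigma)$.

Furthermore, $Q_\lambda(w+\theta v)\le4$ and $Q_\lambda(\theta v)\le1$. Since $\sqrt{Q_\lambda}$ is a seminorm, $Q_\lambda(w)\le9$.

Let $\bar\lambda_k$ be the smallest power of two not below $\max\{\lambda_k,1\}$. With $g_k=\log\bar\lambda_k$ and $g=\log(2/\sigma)$, we have
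$$0\le g_k\le g,\qquad g_j\ge g-\log(4\ell).$$
There are at most $\ell(2+\log_2(1/\sigma))^\ell$ possible pairs $(j,\bar\lambda)$. Fix one, and let $\mathcal A$ be the event that it arises from some certificate (9).

**Part II:** Call an interval $J$ of $\ell_0$ consecutive times a *window* if it contains $j$. All $\ell_0$ windows lie in the block. A superscript $J$ refers to $\mathcal N_{\ell_0}$ placed on $J$, which is a subspace of $\mathcal N_\ell$.

On $\mathcal A$, set $\rho_k=\lambda_k/\bar\lambda_k$ for $k\in J$. By (5) and $\lambda\le\bar\lambda$, we have $Q^J_{\bar\lambda}(\rho w)\le9$. Now reset $\rho_k=1$ wherever $\bar\lambda_k=1$. Then $\rho\in[1/2,1]^J$ and $Q^J_{\bar\lambda}(\rho w)\le(3+\sqrt{\ell_0})^2\le16\ell_0$. Consider the set of radii
$$\big\{c\rho+\rho'\ \big|\ c\in[1,2],\ \rho_j'=0,\ 0\le\rho_k'\le\bar\lambda_k^{-1/2}\big\}\subseteq[1/2,3]^J.$$
Its volume is at least $\frac12\prod_{k\in J\setminus\{j\}}\bar\lambda_k^{-1/2}$, and each of its elements $\tilde\rho$ satisfies $Q^J_{\bar\lambda}(\tilde\rho w)\le81\ell_0$.

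Apply (6) on $J$ with $\Phi(\omega)=\|\omega\|^2+Q^J_{\bar\lambda}(\omega)$. Restricting the integral to these radii gives $\mathsf P[\mathcal A]\le K^qe^{-\Gamma_J/2}$, where
$$\Gamma_J:=g_j+\sum_{k\in J}(\tau_k^J-1)g_k\ge dg_j+(d-1)\sum_{k\in J\setminus\{j\}}g_k-\sum_{k\in J}\delta_k^Jg_k.$$

**Part III:** We choose $J$ depending only on $(j,\bar\lambda)$. If some window satisfies $(d-1)\sum_{k\in J\setminus\{j\}}g_k\ge ng$, then Proposition 1 gives $\Gamma_J\ge dg_j$.

Otherwise, $\sum_{k\in J}g_k\le(1+2\nu)g$ for every window. As $J$ ranges over all windows, the time at a fixed position within $J$ itself ranges over a window. Therefore, Proposition 1 gives
$$\sum_J\sum_{k\in J}\delta_k^Jg_k\le n(1+2\nu)g,$$
and some window has $\sum_{k\in J}\delta_k^Jg_k\le\varepsilon_0dg$.

In both cases, $\Gamma_J\ge(1-\varepsilon_0)dg-d\log(4\ell)$. Hence, $\mathsf P[\mathcal A]\le K^q\sigma^{(1-\varepsilon_0)d/2}$. The number of pairs is at most $K\sigma^{-\varepsilon_0}\le K\sigma^{-\varepsilon_0d/2}$, so a union bound completes the proof. ∎

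### D. Large dimensions

The factor $K_1^q$ is too coarse when the level is fixed and $q$ grows. The next proposition identifies the rate in this regime.

**Proposition 5.** Let $\alpha,s,\beta$ be as in Section II-C, and set
$$\gamma_*=\frac{\alpha}{1-\beta^2},\qquad\lambda_*=\gamma_*\frac{\beta-s}{s}.$$
Suppose $p\le\alpha q$, $n\le\nu d$, $q\ge\ell$, and $L=1/(\alpha s)$. Then (8) at level $s$ is infeasible with probability at most
$$K_2\,q^{3\ell}e^{-q(I(\alpha,s)-b\lambda_*)},$$
where $K_2$ depends only on $\alpha,s,\nu,\ell$.

*Proof.* **Part I:** Normalize (9) by $\sum_k\lambda_k=\lambda_*$. Round each $\lambda_k$ up to a positive multiple of $\lambda_*/q$, and each $\theta_k$ to a nearest multiple of $1/q$. There are at most $(3q^2)^\ell$ rounded pairs, which we again denote by $(\lambda,\theta)$. They satisfy $\lambda_k\le\lambda_*$ and $\lambda_*\le\sum_k\lambda_k\le2\lambda_*$.

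Recall that $Q_\lambda(\omega)$ is subadditive in $\lambda$ and is a quadratic form bounded by $\sum_k\lambda_k\|\omega_k\|^2$. Also, $|m_k|\le9+L\nu$. Thus, rounding and perturbing $w$ by $O(1/q)$ decrease $X$ by at most $K/q$. Infeasibility therefore implies that some rounded pair satisfies
$$X(\lambda,\theta,\rho w)\ge-K/q\quad\text{for all }\rho\in[1,1+1/q]^\ell. \tag{10}$$

**Part II:** Fix a rounded pair and set $\gamma_k=1+(\gamma_*-1)\lambda_k/\lambda_*$. Then $\gamma_k\ge\alpha$, and $\lambda_k/\gamma_k$ increases with $\lambda_k$. Define
$$\Phi(\omega)=\sum_k\gamma_k\|\omega_k-\lambda_k\theta_kv_k/\gamma_k\|^2+Q_\lambda(\omega+\theta v).$$
Expanding the squares, (10) implies
$$\Phi(\rho w)\le\sum_k\big(\gamma_k+s^2\lambda_k(1+\lambda_k/\gamma_k)+sm_k\lambda_k\big)+K/q$$
on a cube of radii of volume $q^{-\ell}$. We have $\tau_k\ge(1-\alpha)q-\delta_k$, and the choice of $L$ ensures
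$$\frac{\delta_k}{q}\log(1+\lambda_k/\gamma_k)+sm_k\lambda_k\le b\lambda_k.$$
By (6), the probability of (10) is therefore at most
$$Kq^\ell\exp\Big(qb\lambda_*+\frac q2\sum_k\psi(\lambda_k,\gamma_k)\Big),$$
where
$$\psi(\lambda,\gamma):=\gamma-1+s^2\lambda(1+\lambda/\gamma)-\alpha\log\gamma-(1-\alpha)\log(\gamma+\lambda).$$

**Part III:** The function $\psi$ is jointly convex, and $\psi(0,1)=0$. Equation (3) gives
$$\gamma_*+\lambda_*=\frac{1-\alpha}{s(2\beta-s)},\qquad\gamma_*+s^2\lambda_*(1+\lambda_*/\gamma_*)=\gamma_*(1+\beta^2-s\beta)=1.$$
Hence, $\psi(\lambda_*,\gamma_*)=-2I$. Each $(\lambda_k,\gamma_k)$ lies on the segment from $(0,1)$ to $(\lambda_*,\gamma_*)$, so
$$\sum_k\psi(\lambda_k,\gamma_k)\le-2I\sum_k\lambda_k/\lambda_*\le-2I.$$
A union bound over the rounded pairs proves the claim. ∎

Part III explains why dynamics do not help: spreading a certificate over several times gives no better rate than concentrating it on one sample.

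## IV. Limits of online estimation bounds

We first combine the block solutions into the main result. Then, we show that its exponents are sharp and discuss the consequences for output feedback.

### A. Uniform lower bound

**Theorem 1.** Let Assumption 1 hold and let $\varepsilon>0$. Consider either of the following cases.

- **(a)** $q-p\ge2$ and $s\in(0,1)$. Set $\Pi:=Ks^{(q-p)/2-\varepsilon}$.
- **(b)** $p\le\alpha q$, $n\le\nu(q-p)$, and $0<s<\sqrt{1-\alpha}$, with $\alpha\in(0,1)$. Set $\Pi:=Ke^{-q(I(\alpha,s)-\varepsilon)}$.

There exists a constant $K$, depending only on $(n,q,\varepsilon)$ in case (a) and on $(\alpha,\nu,s,\varepsilon)$ in case (b), such that the following statements hold for every system (1) and every $t\ge1$.

**(i)** If $\mathbb X_0=\mathbb R^n$, then
$$\mathsf P[\,r_t<sR_t\,]\le t\,\Pi. \tag{11}$$

**(ii)** Let $T\in\mathbb I_{[1,t]}$, and let $(\xi,v)$ be a deterministic null trajectory with $\|v_k\|\le s$ for all $k$ and $v_k=0$ for $k<t-T$. With probability at least $1-T\Pi$, there exists a null trajectory $(\zeta,z)$ with
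$$\|w_k+z_k\pm v_k\|<1,\quad k\in\mathbb I_{[0,t-1]},\qquad\|\zeta_0\|\le K_{\rm sys}2^{-(t-T)/\ell}. \tag{12}$$
Here, $K_{\rm sys}$ and $\ell$ are independent of $t,T,v$, and $K_{\rm sys}$ may depend on the system.

*Proof.* We prove (ii) for uniform disturbances on the sphere in Parts I and II, and for general disturbances in Part III.

**Part I:** In case (a), choose $\nu=n$, $b=1$, $L=0$, and $\varepsilon_0=\min\{1/4,\varepsilon/q\}$. In case (b), choose $b=\min\{1,\varepsilon/(2\lambda_*)\}$, $L=1/(\alpha s)$, and $\varepsilon_0=1/4$. Fix $\ell_0$ as in Proposition 4, and then fix
$$\ell>4(L\nu+16\ell_0)/b. \tag{13}$$

Outside $\mathbb I_{[0,t-1]}$, extend $v$ by zero and $w$ by independent uniform samples. For $i\in\mathbb I_{[1-\ell,t-1]}$, set
$$\kappa_i=\min\{1,2^{(i-i_0)/\ell}\},\qquad i_0=t-T-\ell+1.$$
Suppose that, for every $i$, problem (8) on the block $\mathbb I_{[i,i+\ell-1]}$ at level $s\kappa_i$ has a solution $z^i$. If $\kappa_i<1$, then $v$ vanishes on that block. Hence, convexity and $\|w_k\|=1$ give, on every block,
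$$\|w_k+\kappa_iz_k^i\pm v_k\|^2\le1-s\kappa_i^2m_{k-i}.$$

Extend the $z^i$ and their state sequences $\zeta^i$ by zero, and define the null trajectory $(\zeta,z)=\ell^{-1}\sum_i\kappa_i(\zeta^i,z^i)$. Each $k\in\mathbb I_{[0,t-1]}$ lies in exactly $\ell$ blocks, so
$$\|w_k+z_k\pm v_k\|^2\le1-\frac s\ell\sum_{i=k-\ell+1}^k\kappa_i^2m_{k-i}.$$
The weights $\kappa_i^2$ in this sum differ by a factor of at most four. Proposition 1 gives $\sum_j(b-m_j)\le L\nu+16\ell_0$. Thus, (13) makes the sum positive, which proves the first inequality in (12).

Only blocks with $i<0$ contribute to $\zeta_0$, and these have $\kappa_i\le2^{1-(t-T)/\ell}$. The $z^i$ are uniformly bounded by (8), and $\zeta^i$ depends linearly on $z^i$. This proves the second inequality.

**Part II:** There are $T+\ell-1\le\ell T$ blocks at level $s$. For each $j\ge1$, there is at most one block at level $s2^{-j/\ell}$. In case (a), Proposition 4 and a geometric sum bound the probability that any block is infeasible by $KTs^{d/2-\varepsilon}$.

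In case (b), we may assume $q\ge\ell$ and $d\ge2$, since the remaining values of $q$ are covered by increasing $K$. For $v=0$, a solution of (8) at level $s$, multiplied by $\sigma/s$, is a solution at any level $\sigma<s$. Hence, Proposition 5 bounds the failure probability of every block by $Ke^{-q(I-\varepsilon)}$.

At level $s2^{-j/\ell}$, Proposition 4 also gives the bound
$$\big(K_12^{-j(1-\alpha)/(4\ell)}\big)^q.$$
For some $j_0$ independent of $q$, the sum of these terms over $j\ge j_0$ is at most $Ke^{-qI}$. At most $\ell T+j_0$ blocks remain, so the total failure probability is at most $KTe^{-q(I-\varepsilon)}$.

**Part III:** The sequences $w$ for which (12) is solvable form an open, convex, symmetric set containing zero. This set is the open unit ball of a seminorm $|\cdot|$. Kahane's contraction principle [13, Thm. 4.4] states that independent symmetric random vectors $Y_k$ and scalars $|\rho_k|\le1$ satisfy
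$$\mathsf P\Big[\big|\textstyle\sum_k\rho_kY_k\big|>c\Big]\le2\,\mathsf P\Big[\big|\textstyle\sum_kY_k\big|>c\Big],\qquad c>0.$$
It extends from norms to seminorms by taking a quotient.

Under Assumption 1, $w_k=\rho_k\tilde w_k$, where the $\tilde w_k$ are independent, uniform on the sphere, and independent of the radii $\rho_k\in[0,1]$. Let $Y_k$ be the sequence with the single nonzero entry $\tilde w_k$ at time $k$. Conditioning on the radii and letting $c\uparrow1$ proves (ii), with $K$ doubled.

**Part IV:** Apply (ii) with $T=t$ and with $(\xi,v)$ equal to $s$ times a maximizer of (2). If (12) holds, both states $x_t+\zeta_t\pm\xi_t$ belong to $\mathbb E_t$. Thus, $r_t\ge sR_t$, which proves (i). ∎

In case (a), $r_t/R_t\ge t^{-2/(q-p)-o(1)}$ with probability tending to one as $t\to\infty$. In case (b), if $\log t=o(q)$, then $r_t/R_t\ge\sqrt{1-\alpha}-o(1)$ with probability tending to one as $q\to\infty$. Neither conclusion depends on stability margins or on the conditioning of the system.

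### B. Sharpness

**Theorem 2.** Let $1\le p<q$, and let the $w_t$ be independent and uniform on the unit sphere. Consider
$$x_{t+1}=x_t\in\mathbb R,\qquad y_t=e_1x_t+Fw_t,$$
where $F$ selects the first $p$ coordinates, $\mathbb X_0=\mathbb R$, and $a=1$. Then, for $t\ge1$ and $s\in(0,1)$, we have $R_t=1$ and
$$\mathsf P[r_t<s]\ge1-2e^{-t\pi_s},\qquad\pi_s:=\mathsf P[\|Fw_0+se_1\|>1].$$

- **(a)** For fixed $p,q$, there is a $c>0$ with $\pi_s\ge cs^{(q-p)/2}$ for all $s\in(0,1)$.
- **(b)** Let $\alpha\in(0,1)$, $p=\lfloor\alpha q\rfloor$, and $q\to\infty$. If $s<\sqrt{1-\alpha}$, then $\pi_s\ge e^{-qI(\alpha,s)-o(q)}$. If $s>\sqrt{1-\alpha}$, then $\pi_s\to1$.

*Proof.* Equation (2) gives $R_t=1$. The set $\mathbb E_t$ is a closed interval containing $x_0$. Each sample excludes $x_0+s$ with probability $\pi_s$, and likewise $x_0-s$. If both points are excluded, then $r_t<s$. Independence and a union bound give the first claim.

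**Part I:** The vector $\omega=Fw_0$ has density proportional to $(1-\|\omega\|^2)^{d/2-1}$ on the unit ball. The event $\{\omega_1\ge1/2,\ \|\omega\|^2>1-s\}$ has probability at least $cs^{d/2}$ and implies $\|\omega+se_1\|>1$.

**Part II:** Set $\chi=\|\omega\|^2-\omega_1^2$. For $p\ge2$, the pair $(\omega_1,\chi)$ has density
$$\frac{\Gamma(q/2)}{\Gamma(1/2)\,\Gamma((p-1)/2)\,\Gamma(d/2)}\,\chi^{(p-3)/2}(1-\omega_1^2-\chi)^{d/2-1}.$$
By Stirling's formula, $-1/q$ times its logarithm converges, locally uniformly in the interior of its support, to
$$\frac\alpha2\log\frac\alpha\chi+\frac{1-\alpha}2\log\frac{1-\alpha}{1-\omega_1^2-\chi}.$$
At the interior point $(\beta-s,1-\beta^2)$, this equals $I(\alpha,s)$. That point lies on the boundary of the open set $\{(\omega_1+s)^2+\chi>1\}$. Integrating over the intersection of this set with arbitrarily small neighborhoods of the point proves the lower bound. Finally, $\|\omega+se_1\|^2\to\alpha+s^2$ in probability, which proves the last claim. ∎

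Thus, neither exponent in Theorem 1 can be increased. The threshold $\sqrt{1-\alpha}$ is also exact: in this example, one sample asymptotically suffices for any fraction above it.

**Remark 1** (Time invariance). Theorem 1 fails for time-varying systems, even with $n=q$. Let a constant scalar $x$ be measured once, as $x+w_{0,1}$. Store the other coordinates of $w_0$ in $q-1$ additional states and output them without noise, $p$ at a time. For disturbances on the sphere and $t=1+\lceil(q-1)/p\rceil$, we obtain $R_t=1$ and $r_t=|w_{0,1}|$. Hence, $\mathsf P[r_t<s]$ is of order $s$ for fixed $q$, and $r_t\to0$ in probability as $q\to\infty$.

### C. Consequences for output feedback

The factor $t$ in (11) reflects that the example in Theorem 2 never forgets. With process noise on every state, it can be replaced by a time constant of the system, and an initial error bound can be included. Let $H=\begin{bmatrix}E\\F\end{bmatrix}$, and let $s,\Pi$ be as in either case of Theorem 1.

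**Corollary 1.** Let Assumption 1 hold. Suppose $(A,C)$ is detectable, $H$ has full row rank, $\mathbb X_0$ is compact, and $x_0\in\operatorname{int}(\mathbb X_0)$. Then there is a finite number
$$G>\limsup_{k\to\infty}\ \sup\Big\|H^\dagger\begin{bmatrix}\xi_k\\0\end{bmatrix}\Big\|,$$
where the supremum is over the null trajectories feasible in (2) with horizon $k$. For any such $G$, any integer $T\ge1$, and all sufficiently large $t$,
$$\mathsf P\Big[r_t<\frac{s}{1+G/T}\,R_t\Big]\le T\,\Pi.$$

*Proof.* Choose $L_{\rm o}$ such that $A+L_{\rm o}C$ is Schur. Null trajectories satisfy $\xi_{k+1}=(A+L_{\rm o}C)\xi_k+(E+L_{\rm o}F)v_k$, so the limit superior is finite.

Let $(\xi,v)$ maximize (2). Set $\phi_k=\max\{0,1-(t-k)/T\}$ and
$$\xi_k'=\phi_k\xi_k,\qquad v_k'=\phi_kv_k+(\phi_{k+1}-\phi_k)H^\dagger\begin{bmatrix}\xi_{k+1}\\0\end{bmatrix}.$$
This is a null trajectory with $\xi_t'=\xi_t$ and $v_k'=0$ for $k<t-T$. For large $t$, it also satisfies $\xi_0'=0$ and $\|v_k'\|\le1+G/T$. Multiply it by $s/(1+G/T)$ and apply Theorem 1(ii). By (12), $x_0+\zeta_0\in\mathbb X_0$ for large $t$. The claim follows as in Part IV of that proof. ∎

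The next result concerns the distance to an active constraint, which [1] uses to compare controllers.

**Corollary 2.** Let Assumption 1 hold, and let $\mathbb X_0=\mathbb R^n$ or $x_0=\hat x_0$. Suppose a controller guarantees $a^\top x_t\le c$ for all initial states in $\mathbb X_0$ and all admissible disturbances. Then
$$\mathsf E[c-a^\top x_t]\ge\mathsf E[r_t].$$
In particular, the expected back-off is at least $(1-t\Pi)sR_t$ in the setting of Theorem 1(i), and at least $(1-T\Pi)sR_t/(1+G/T)$ in the setting of Corollary 1.

*Proof.* Every admissible trajectory consistent with the data is a closed-loop trajectory. Hence, $c-a^\top x_t\ge\sup_{x\in\mathbb E_t}a^\top(x-x_t)$. The set
$$\mathbb E_t-x_t=\{\xi_t\mid(\xi,v)\text{ null},\ x_0+\xi_0\in\mathbb X_0,\ \|w_k+v_k\|\le1\}$$
changes sign when $w$ does. Since $w$ and $-w$ have the same distribution, the supremum has expectation $\mathsf E[r_t]$. ∎

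**Remark 2** (Bound versus true error). Let $\mathbb X_0=\mathbb R^n$. By the Hahn–Banach theorem, the functional $v\mapsto a^\top\xi_t$ in (2) extends to $\sum_k\mu_k^\top v_k$ with $\sum_k\|\mu_k\|=R_t$. Then $a^\top x_t-\sum_k\mu_k^\top w_k$ depends only on the data. This is the classical linear minimax estimate (cf. [5]), and under Assumption 1 its root-mean-square error is at most $R_t/\sqrt q$. Now let $p/q\to\alpha\in(0,1)$, $n=O(q)$, and $\log t=o(q)$. With probability tending to one, every valid online bound exceeds this error by a factor of at least $(1-o(1))\sqrt{q-p}$. This makes the dimension effect suggested in [1] precise for directional bounds in linear systems.

Finally, consider the nonlinear system
$$x_{k+1}=f(x_k,u_k)+\bar wEw_k,\qquad y_k=h(x_k,u_k)+\bar wFw_k,$$
with $f,h$ continuously differentiable and $\bar w>0$. Define $r_t$ from its non-falsified set. Define $R_t$ from its linearization at a steady state $(x_{\rm s},u_{\rm s})$, with an unrestricted initial state.

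**Corollary 3.** Let Assumption 1 hold, let $H$ have full row rank, and let $\mathbb X_0$ be a fixed neighborhood of $x_{\rm s}$. Fix $t$ with $0<R_t<\infty$. Suppose that $(x_k,u_k)\to(x_{\rm s},u_{\rm s})$ almost surely as $\bar w\to0$, for all $k<t$. Then
$$\limsup_{\bar w\to0}\mathsf P[r_t<s\bar wR_t]\le t\,\Pi.$$

*Proof.* Take $(\xi,v)$ as in Part IV of the proof of Theorem 1, and fix $w$ for which (12) is solvable. The states $x_k+\bar w(\zeta_k\pm\xi_k)$ and disturbances $w_k+z_k\pm v_k$ satisfy the nonlinear equations with the measured data, up to residuals $o(\bar w)$. Using $H^\dagger$, these residuals are removed by changing the disturbances by $o(1)$. The disturbance bounds in (12) are strict, so both trajectories are admissible for small $\bar w$. Then $r_t\ge s\bar wR_t$, and Fatou's lemma proves the claim. ∎

## V. Example

The quadrotor in [1] has $n=10$, $p=5$, and $q=15$. Among linear systems of these dimensions, the most favorable ones need $s^{-5+o(1)}$ samples to reach a small fraction $s$ of the optimal offline bound.

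For large systems with the same ratio $\alpha=1/3$ and $n=O(q)$, the threshold is $\sqrt{2/3}\approx0.816$. Subexponentially many samples can therefore remove at most about $18\%$ of the bound, or one third of its square. Below the threshold, (3) and (4) give the following rates.

| $s$ | $\beta$ | $I(1/3,s)$ |
|---|---|---|
| 0.50 | 0.772 | 0.049 |
| 0.25 | 0.739 | 0.207 |
| 0.10 | 0.720 | 0.473 |

The constants $K$ are not optimized, so these rates are not numerical guarantees at $q=15$. The $75\%$ reduction reported in [1] is measured against the Lyapunov bound of one particular observer. It can include slack in that bound, which our results do not limit.

## VI. Conclusion

For linear time-invariant systems with independent, rotation-invariant disturbances in a Euclidean ball, we have determined the sharp exponents with which online estimation bounds can improve on the optimal offline bound. They depend on the disturbance and output dimensions, and they are attained by repeated measurements of a constant. Under the conditions of Section IV-C, the lower bounds also limit the constraint back-off of any robustly safe output-feedback controller.

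The results do not cover $q-p=1$ in fixed dimension, or state dimensions that grow faster than $q$. For nonlinear systems, they apply only over a fixed horizon in the small-disturbance limit near a steady state.

## References

[1] J. Köhler, M. A. Müller, and F. Allgöwer, "Robust output feedback model predictive control using online estimation bounds," arXiv:2105.03427, 2021.

[2] D. Q. Mayne, S. V. Raković, R. Findeisen, and F. Allgöwer, "Robust output feedback model predictive control of constrained linear systems," *Automatica*, vol. 42, 2006.

[3] L. Chisci and G. Zappa, "Feasibility in predictive control of constrained linear systems: the output feedback case," *Int. J. Robust Nonlinear Control*, vol. 12, 2002.

[4] D. P. Bertsekas and I. B. Rhodes, "Recursive state estimation for a set-membership description of uncertainty," *IEEE Trans. Autom. Control*, vol. 16, 1971.

[5] M. Milanese and A. Vicino, "Optimal estimation theory for dynamic systems with set membership uncertainty: An overview," *Automatica*, vol. 27, 1991.

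[6] R. Hill, Y. Luo, and U. Schwerdtfeger, "Exact recursive estimation of linear systems subject to bounded disturbances," arXiv:1405.1506, 2014.

[7] Y. Cong, X. Wang, and X. Zhou, "Stability of linear set-membership filters with respect to initial conditions: An observation-information perspective," arXiv:2203.13966, 2022.

[8] F. Dabbene, M. Sznaier, and R. Tempo, "Probabilistic optimal estimation and filtering under uncertainty," arXiv:1203.1429, 2012.

[9] E.-W. Bai, H. Cho, and R. Tempo, "Convergence properties of the membership set," *Automatica*, vol. 34, 1998.

[10] Y. Li, J. Yu, L. Conger, T. Kargin, and A. Wierman, "Learning the uncertainty sets for control dynamics via set membership: A non-asymptotic analysis," arXiv:2309.14648, 2023.

[11] H. Xu and Y. Li, "On the sample complexity of set membership estimation for linear systems with disturbances bounded by convex sets," arXiv:2406.00574, 2024.

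[12] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, 1985.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
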